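# Sharp bounds for the unperturbed proximal primal–dual algorithm in nonconvex nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Hajinezhad and Hong perturb the dual step of a proximal primal–dual algorithm in order to solve linearly constrained nonconvex problems with a convex nonsmooth term, and they ask whether the perturbation is necessary. We determine what happens when it is removed, assuming a compact convex domain, a Lipschitz regularizer and Robinson's condition.

Take a large constant penalty $\rho$, a large proximal parameter $\beta$, and a nearly feasible start with zero multiplier. The long-run root-mean-square KKT residual is then $O(\rho^{-1/2})$, and that of the Moreau envelope gradient is $O((\rho\beta)^{-1/2})$. For each $(\rho,\beta)$, a seven-dimensional example attains both orders at every iteration. Hence the linearized method with the best constant parameters $1\le\rho\le\beta$ needs $\Theta(\epsilon^{-4})$ and $\Theta(\epsilon^{-3})$ iterations in these two measures. Without a lower bound on the Robinson constant, the residual can stay above an absolute constant, which the perturbation prevents.

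Finally, let $\rho_r=\beta_r$ increase to infinity with bounded increments. Every tail of this schedule yields only stationary accumulation points, on every problem in the class, if and only if $\sum_r\rho_r^{-3}<\infty$.

**Keywords** Nonconvex optimization · Primal–dual algorithms · Dual perturbation · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C60

## 1 Introduction

### 1.1 The problem and the algorithm

We study the problem
$$\min_{x\in X}\ F(x):=f(x)+h(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$
where $f$ is smooth and possibly nonconvex, $h$ is convex, and $X$ is convex and compact. The matrix $A$ may be rank deficient. Fix a scaling matrix $B$ and write $M:=B^TB$.

**Algorithm 1: The unperturbed proximal primal–dual algorithm.** Given $x^0\in X$ and $\lambda^0\in\operatorname{range}(A)$, compute for $r=1,2,\dots$
$$x^{r}=\arg\min_{x\in X}\Big\{\langle\nabla f(x^{r-1}),x\rangle+h(x)+\langle\lambda^{r-1},Ax-b\rangle+\frac{\rho_r}{2}\|Ax-b\|^2+\frac{\beta_r}{2}\|x-x^{r-1}\|_M^2\Big\},\tag{2a}$$
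$$\lambda^{r}=\lambda^{r-1}+\rho_r(Ax^{r}-b).\tag{2b}$$

The PProx-PDA of Hajinezhad and Hong [5] replaces $\lambda^{r-1}$ in both lines by $(1-\rho\gamma)\lambda^{r-1}$, with $0<\rho\gamma<1$. Their potential function decreases only because $\gamma>0$. They close their paper by asking whether this perturbation is needed to reach stationary solutions. We answer the question for their algorithm, with matching upper and lower bounds.

### 1.2 Motivating applications

Our positive results cover the following two applications from [5].

**Consensus with private regularizers.** Agent $i$ owns $f_i$, $h_i$ and a compact convex set $X_i$, and the sets have a common interior point. Let $A$ be the incidence matrix of a connected network, $B=|A|$ and $\rho_r=\beta_r$. Then (2a) splits into one proximal step per agent.

**Sparse subspace estimation.** Here $x=(\Pi,\Phi)$ and the constraint is $\Pi=\Phi$. The matrix $\Pi$ lies in the Fantope. The matrix $\Phi$ carries a folded concave penalty and lies in a ball that contains the Fantope in its interior. With $A=[I,-I]$, $B=[I,I]$ and $\rho_r=\beta_r$, the two blocks are updated separately.

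### 1.3 Literature review and contribution

#### 1.3.1 Literature on related algorithms

For $h=0$ and no set constraint, the unperturbed method is a linearized form of Prox-PDA [6], which converges with constant parameters. With a set constraint, even the exact augmented Lagrangian method can fail for every bounded penalty [12]. Most later methods therefore modify the iteration. For instance, Zhang and Luo [15] add an averaged proximal center and obtain $O(\epsilon^{-2})$ iterations over polyhedra.

Three works are closest to ours.

- Kong, Melo and Monteiro [7] allow full dual steps in a double-loop method with an accelerated inner solver. Under Slater's condition they show that a penalty of order $\epsilon^{-2}$ suffices for KKT residual $\epsilon$. Our first bound in Theorem 1 is the single-loop counterpart, and Theorem 2 shows that Algorithm 1 needs this penalty.
- Yurtsever, Mangalick and Sra [14] obtain a $T^{-1/3}$ rate for the related three-operator splitting. They bound the averaged variational gap against each *fixed* comparison point. They leave open the stronger bound with the maximum inside the average, which is what certifies an individual iterate. We prove that stronger bound for Algorithm 1.
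- Li, Deng, Hu and Cui [8] give tight bounds for a family of regularized augmented Lagrangian methods for $f+h\circ\mathcal A$. Their $\Omega(\epsilon^{-4})$ bound also uses a rotating instance. It concerns penalties of order at most $\epsilon^{-1}$, and it is matched by a smoothed method.

Modified and accelerated methods reach KKT residual $\epsilon$ in $\tilde O(\epsilon^{-5/2})$ steps [7,8], and we do not propose a faster method. Our subject is the plain iteration (2). For it, on the class (1), we know of no earlier tight accuracy bound and no characterization of the valid penalty schedules.

#### 1.3.2 Literature on the techniques

Lemma 1 refines [5, Lemma 1] by keeping a square that is discarded there. Bounding multipliers by a Slater-type condition follows [7]. The averaged sequence in Lemma 4 is that of [15], but here it appears only in the proof. The Moreau envelope measure is taken from [4].

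Appendix A uses Whitney's observation that a smooth function need not be constant on an arc of critical points [13]. Ríos-Zertuche [9] used related constructions against the subgradient method. We also define $h$ by convex interpolation of a prescribed trajectory, as in [11].

#### 1.3.3 Contributions of this work

1. Under Robinson's condition the perturbation can be removed. With large constant parameters and a nearly feasible start, the worst-case limiting accuracy has order $\rho^{-1/2}$ in the KKT residual and $(\rho\beta)^{-1/2}$ in the envelope gradient (Theorems 1 and 2). This gives the exact complexity order of the linearized method with constant parameters (Corollary 1).
2. The perturbation cannot be removed if the guarantee is to be independent of the Robinson constant. Averaging the iterates and recomputing the multiplier do not help (Theorem 2).
3. For penalties that increase with bounded increments, the exact condition for convergence is *cube* summability of $1/\rho_r$ (Theorem 3). The corresponding result [5, Theorem 2] uses the perturbation together with square summability.

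**Notation** We write $\|x\|_M^2=x^TMx$, and $\iota_X$ for the indicator function of $X$. The feasible set is $\mathcal C=\{x\in X:Ax=b\}$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ may change between occurrences. We identify $\mathbb C$ with $\mathbb R^2$, with its real inner product, and $\mathrm i$ is the imaginary unit.

## 2 Convergence analysis of the unperturbed algorithm

**Assumption A**

- A1. The set $X$ is convex and compact, and $\nabla f$ is Lipschitz on $X$.
- A2. The function $h$ is finite and convex, and it is Lipschitz on $X$.
- A3. (Robinson's condition.) For some $s>0$, every $y\in\operatorname{range}(A)$ with $\|y\|\le s$ equals $Ax-b$ for some $x\in X$.
- A4. $M\preceq\kappa I$, and $\rho_rA^TA+\beta_rM\succeq\beta_rI$ for all $r$.

Condition A3 holds whenever some interior point of $X$ is feasible. The second part of A4 follows from the conditions $A^TA+B^TB\succeq I$ and $\rho\ge\beta$ of [5]. It makes the solution of (2a) unique.

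Call a problem *normalized* if $\operatorname{diam}X$, $\|A\|$, $\max_X\|\nabla f\|$ and the Lipschitz constants of $\nabla f$ and $h$ are all at most $1$. This can always be arranged by rescaling the variable, the objective and the constraint. The rescaling multiplies $\rho_r$ and $\beta_r$ by constants and preserves A4. After adding a constant to $f$, we have $0\le F\le2$ on $X$.

Throughout this section the problem is normalized. So that the lemmas also serve Section 3, we allow
$$\beta_r=c_0\rho_r,\qquad 0\le\beta_{r+1}-\beta_r\le D.$$
Unless stated otherwise, constants depend only on $s,\kappa,D$, and not on $c_0$ or the dimension. In Lemmas 1–4, Assumption A holds and $\rho_1,\beta_1$ exceed a sufficiently large constant of this kind.

Define
$$v^r=\beta_r(x^r-x^{r-1}),\qquad e^r=\lambda^r-\lambda^{r-1},\qquad a_r=\frac{\|Av^r\|^2}{c_0},\qquad N_r=\|v^r\|_M^2+c_0\|e^r\|^2+\frac{a_r}2 .$$
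By A4, $\|v^r\|^2\le\|v^r\|_M^2+a_r\le2N_r$. Given (2b), the step (2a) is equivalent to
$$\nabla f(x^{r-1})+\xi^r+A^T\lambda^r+Mv^r=0\quad\text{for some }\xi^r\in\partial(h+\iota_X)(x^r).\tag{3}$$

The first lemma shows that $N_r$ can grow only slowly.

**Lemma 1** *There is a constant $C_1\ge1$ such that, for $r\ge1$,*
$$N_{r+1}-N_r\le\frac{C_1}{\beta_{r+1}}N_{r+1}-\frac{a_{r+1}}4 .$$

*Proof* Subtract (3) at two consecutive indices and use $\langle\xi^{r+1}-\xi^r,v^{r+1}\rangle\ge0$. This gives
$$2\langle e^{r+1},Av^{r+1}\rangle+\|v^{r+1}\|_M^2-\|v^r\|_M^2\le\frac2{\beta_r}\|v^r\|\|v^{r+1}\|\le\frac2{\beta_r}(N_r+N_{r+1}).$$
Put $t=\beta_{r+1}/\beta_r$. By (2b), $Av^{r+1}=c_0(e^{r+1}-te^r)$, so
$$2\langle e^{r+1},Av^{r+1}\rangle=c_0\|e^{r+1}\|^2-t^2c_0\|e^r\|^2+a_{r+1}.\tag{4}$$
Hence
$$(1-2/\beta_r)N_{r+1}+a_{r+1}/2\le(t^2+2/\beta_r)N_r .$$
Since $1\le t^2+2/\beta_r\le1+C/\beta_{r+1}\le2$, dividing by this factor proves the claim. □

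Next we consider the Lagrangian with the sign of its multiplier term reversed, and the potential function built from it:
$$G_r=F(x^r)-\langle\lambda^r,Ax^r-b\rangle,\qquad P_r=G_r+\frac{N_r}{4C_1}.$$

**Lemma 2** *If $r\ge1$ and $\|\lambda^r\|,\|\lambda^{r+1}\|\le\Lambda$, then*
$$P_{r+1}-P_r\le-\frac1{2\beta_{r+1}}\Big(N_{r+1}-\frac{64C_1\Lambda^2}{\rho_{r+1}}\Big).\tag{5}$$

*Proof* We omit the index $r+1$ on $\beta,\rho,v,e,a,N$. The descent lemma, convexity of $h$, and (3) give
$$F(x^{r+1})-F(x^r)\le-\frac1\beta\big(\langle\lambda^{r+1},Av\rangle+\|v\|_M^2\big)+\frac{N}{\beta^2}.$$
Moreover,
$$\langle\lambda^{r+1},Ax^{r+1}-b\rangle-\langle\lambda^r,Ax^r-b\rangle=\frac1\beta\big(c_0\|e\|^2+\langle\lambda^r,Av\rangle\big).$$
Subtracting, we get
$$G_{r+1}-G_r\le-\frac{N-a/2}{\beta}+\frac{2\Lambda\sqrt{c_0a}}\beta+\frac N{\beta^2}.$$
Add the inequality of Lemma 1 divided by $4C_1$. For $\beta\ge16C_1$ the result is
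$$P_{r+1}-P_r\le-\frac N{2\beta}-\frac a{32C_1}+\frac{2\Lambda\sqrt{c_0a}}\beta\le-\frac N{2\beta}+\frac{32C_1\Lambda^2c_0}{\beta^2}.$$
This is (5), because $c_0/\beta=1/\rho$. □

The multipliers are in fact bounded, uniformly in the parameters.

**Lemma 3** *We have $\sup_r\|\lambda^r\|^2+\sup_rN_r\lesssim1+\|\lambda^0\|^2+N_1$.*

*Proof* Fix $T$ and let $\Lambda=\max_{0\le r\le T}\|\lambda^r\|$. For $1\le r\le T$ we have $|G_r|\le2+2\Lambda^2/\rho_1$. For $1\le r<T$, (5) shows that either $P_{r+1}\le P_r$ or $N_{r+1}\le64C_1\Lambda^2/\rho_1$. By induction we obtain the following bound for $P_r$, and hence for $N_r$:
$$N_r\lesssim1+N_1+\Lambda^2/\rho_1\qquad(1\le r\le T).\tag{6}$$

Suppose that $\Lambda=\|\lambda^r\|>0$ for some $1\le r\le T$. Then $\langle\lambda^r,e^r\rangle\ge0$. Since $\lambda^r\in\operatorname{range}(A)$, A3 provides $u\in X$ with $Au-b=-s\lambda^r/\Lambda$. By (3),
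$$s\Lambda\le\langle\lambda^r,A(x^r-u)\rangle=\langle\nabla f(x^{r-1})+\xi^r+Mv^r,u-x^r\rangle\le2+\sqrt{\kappa N_r}.$$
In all cases, therefore, $\Lambda^2\lesssim1+\|\lambda^0\|^2+N_1+\Lambda^2/\rho_1$. For large $\rho_1$ the last term is absorbed into the left side. Apply (6) and let $T\to\infty$. □

We use one primal–dual and one purely primal measure of stationarity.

**Definition 1** For $x\in X$, let $\hat x=\arg\min_{u\in\mathcal C}\{F(u)+2\|u-x\|^2\}$. The *KKT residual* and the *envelope gradient norm* are
$$K(x,\lambda)=\operatorname{dist}\big(0,\nabla f(x)+A^T\lambda+\partial(h+\iota_X)(x)\big)+\|Ax-b\|,\qquad S(x)=4\|x-\hat x\|.$$

The optimality condition for $\hat x$ reads
$$4(x-\hat x)\in\nabla f(\hat x)+\partial(h+\iota_{\mathcal C})(\hat x).\tag{7}$$
Thus $S(x)\le\epsilon$ places $x$ within $\epsilon/4$ of an exactly feasible point whose stationarity residual is at most $\epsilon$. By (7) and monotonicity, the map $x\mapsto\hat x$ is $4/3$-Lipschitz.

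The error term in (5) is too large to give the sharp bound on $S$, because the iterates may oscillate quickly. We filter out the oscillation by averaging. Put
$$\nu=\max\{4,2D\},\qquad\alpha_r=\nu/\beta_r,\qquad\omega_r=\alpha_r/\rho_r,\qquad\omega_0=\omega_1 .$$
Choose any $z^0\in\mathcal C$, and define
$$z^r=z^{r-1}+\alpha_r(x^r-z^{r-1}),\qquad V_r(u)=F(z^r)+\frac\nu2\|x^r-u\|_M^2+\frac{\omega_r}2\|\lambda^r\|^2,$$
$$\delta_r=\|x^r-z^{r-1}\|,\qquad\sigma_r=\|z^{r-1}-\hat z^{r-1}\|,\qquad\varepsilon_r=\frac1{\rho_r\beta_r}+\frac{N_r}{\beta_r^2}.$$

**Lemma 4** *Suppose $\|\lambda^r\|\le\Lambda$ for all $r$. With constants that also depend on $\Lambda$, we have for $r\ge1$*
$$V_r(z^r)-V_{r-1}(z^{r-1})\le\alpha_r\big(-\tfrac12\delta_r^2+C\varepsilon_r\big),\tag{8}$$
$$V_r(\hat z^r)-V_{r-1}(\hat z^{r-1})\le\alpha_r\big(-\tfrac12\sigma_r^2+C\delta_r^2+C\varepsilon_r\big).\tag{9}$$

*Proof* **Step 1: the average is almost feasible.** Let $\pi^r=Az^r-b-\omega_r\lambda^r$. By (2b),
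$$\pi^r=(1-\alpha_r)\pi^{r-1}-\big(\omega_r-(1-\alpha_r)\omega_{r-1}\big)\lambda^{r-1}.$$
We have $\omega_r/\omega_{r-1}\ge1-2D/\beta_r\ge1-\alpha_r$. Induction gives $\|\pi^r\|\le\omega_r\Lambda$, and so
$$\|Az^{r-1}-b\|\le2\omega_{r-1}\Lambda\lesssim1/(\rho_r\beta_r).\tag{10}$$
It follows that $\|A(x^r-z^{r-1})\|\lesssim1/\rho_r$. By A4,
$$\delta_r^2\le\|x^r-z^{r-1}\|_M^2+C\varepsilon_r.\tag{11}$$

**Step 2: comparison with a point $u\in X$.** Since $F+\frac12\|\cdot\|^2$ is convex on $X$, (3) and Young's inequality give
$$\begin{aligned}F(x^r)-F(u)&\le\langle\nabla f(x^r)+\xi^r,x^r-u\rangle+\tfrac12\|x^r-u\|^2\\&\le-\langle\lambda^r,A(x^r-u)\rangle-\langle Mv^r,x^r-u\rangle+\|x^r-u\|^2+N_r/\beta_r^2 .\end{aligned}$$
We also have
$$\begin{aligned}\langle Mv^r,x^r-u\rangle&\ge\tfrac{\beta_r}2\big(\|x^r-u\|_M^2-\|x^{r-1}-u\|_M^2\big),\\ \langle\lambda^r,Ax^r-b\rangle&\ge\tfrac1{2\rho_r}\big(\|\lambda^r\|^2-\|\lambda^{r-1}\|^2\big),\\ F(z^r)-F(z^{r-1})&\le\alpha_r\big(F(x^r)-F(z^{r-1})+\tfrac12\delta_r^2\big).\end{aligned}$$
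Combining these with $\omega_r\le\omega_{r-1}$ yields
$$V_r(u)-V_{r-1}(u)\le\alpha_r\Big(F(u)-F(z^{r-1})+\langle\lambda^r,Au-b\rangle+\|x^r-u\|^2+\tfrac12\delta_r^2+\varepsilon_r\Big).\tag{12}$$

**Step 3: proof of (8).** Take $u=z^{r-1}$. By (10), the right side of (12) is at most $\alpha_r(\frac32\delta_r^2+C\varepsilon_r)$. Since $x^r-z^r=(1-\alpha_r)(x^r-z^{r-1})$, we have
$$V_r(z^r)-V_r(z^{r-1})\le-\tfrac\nu2\alpha_r\|x^r-z^{r-1}\|_M^2 .$$
Now use (11) and $\nu\ge4$.

**Step 4: proof of (9).** Write $z=z^{r-1}$. There is $z'\in\mathcal C$ with $\|z'-z\|\le\|Az-b\|/s$. Indeed, if $Az\ne b$, choose $u\in X$ with $Au-b=-s(Az-b)/\|Az-b\|$, and take the feasible point of the segment $[z,u]$. Therefore
$$F(\hat z)+2\sigma_r^2\le F(z')+2\|z'-z\|^2\le F(z)+C\varepsilon_r .$$
For $u=\hat z$, the right side of (12) is thus at most
$$\alpha_r\big(-2\sigma_r^2+(\sigma_r+\delta_r)^2+\tfrac12\delta_r^2+C\varepsilon_r\big).$$
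Finally, $\|\hat z^r-\hat z^{r-1}\|\le2\alpha_r\delta_r$ implies $V_r(\hat z^r)-V_r(\hat z^{r-1})\le C\alpha_r\delta_r(\sigma_r+\delta_r)$. Young's inequality gives (9). □

For constant parameters $\rho,\beta$, call a start *standard* if $\lambda^0=0$ and $\|Ax^0-b\|^2\le1/(\rho\beta)$. This includes the feasible starts used in [5].

**Theorem 1** *Let a normalized problem satisfy Assumption A, and let $\rho,\beta\ge C_0(s,\kappa)$ be constant. From a standard start, for every $T\ge1$,*
$$\frac1T\sum_{r=1}^TK(x^r,\lambda^r)^2\lesssim\frac\beta T+\frac1\rho,\qquad\frac1T\sum_{r=1}^TS(x^r)^2\lesssim\frac\beta T+\frac1{\rho\beta}.$$

*Proof* Pairing (3) for $r=1$ with $v^1$ gives $\langle e^1,Av^1\rangle+\|v^1\|_M^2\le2\|v^1\|$. Identity (4) holds for $r=0$ with $t=1$ and $e^0:=\rho(Ax^0-b)$, and $c_0\|e^0\|^2\le1$. Hence $N_1\le1+4\sqrt{2N_1}$, so $N_1\lesssim1$.

By Lemma 3, the quantities $\|\lambda^r\|$, $N_r$, $|P_r|$ and $V_r(u)$ for $u\in X$ are all bounded by a constant. Summing (5) gives
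$$\sum_{r\le T}N_r\lesssim\beta+T/\rho .$$
By (3) and $\|Ax^r-b\|^2\le N_r/(\rho\beta)$, we have $K(x^r,\lambda^r)^2\lesssim N_r$. This proves the first bound.

It also shows that $\sum_{r\le T}\varepsilon_r\lesssim1+T/(\rho\beta)$. Summing (8), and then (9), gives
$$\sum_{r\le T}(\delta_r^2+\sigma_r^2)\lesssim\beta+T/(\rho\beta).$$
The second bound follows from $S(x^r)\le4(\sigma_r+3\delta_r)$. □

**Remark 1** By (7) and the normalization,
$$\max_{u\in\mathcal C}\{\langle\nabla f(x),x-u\rangle+h(x)-h(u)\}\le2S(x).$$
With $\rho=\beta\asymp T^{1/3}$, the average of this maximum over the iterates is therefore at most $O(T^{-1/3})$. This is the kind of bound that [14, Remark 3] asks for in the setting of three-operator splitting.

### 2.1 The choice of penalty parameter

We now show that neither error term in Theorem 1 can be improved, and that the dependence on $s$ cannot be removed. The scaling matrices below include $M=I$ and the linearizing choice of Section 2.2.

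**Theorem 2** *Let $\rho,\beta\ge1$, $\theta\in[0,1]$ and $M=I-(1-\theta)A^TA$. For each statement below there are a normalized problem in $\mathbb R^7$ satisfying A1–A3 and a standard start. Let $\mathcal H$ be the convex hull of all the resulting iterates $x^r$.*

*(a) Condition A3 holds with $s=1/4$. For all $r$, all $x\in\mathcal H$ and all $\lambda$,*
$$K(x^r,\lambda^r)\ge\frac1{100\sqrt\rho},\qquad\min\{S(x),K(x,\lambda)\}\ge\frac{2^{-10}}{\sqrt{\rho\beta}}.$$

*(b) Condition A3 holds with some $s$ depending on $\rho,\beta$. For all $x\in\mathcal H$ and all $\lambda$,*
$$\min\{S(x),K(x,\lambda)\}\ge2^{-10}.$$

*Proof* **The problem.** Let $k=1/64$, and set
$$(\mu,R)=\Big(k,\frac1{8\sqrt{\rho\beta}}\Big)\ \text{ in case (a)},\qquad(\mu,R)=\Big(\frac k\beta,\frac18\Big)\ \text{ in case (b)}.$$
Put $\sigma=\sqrt{\mu/\rho}$, $m=\mu+k^2/\beta$ and $\beta'=\beta(1+\theta\sigma^2)$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and
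$$|1-\zeta|^2=\frac{\mu-k^2/\beta}{\beta'+\mu}\in\Big[\frac\mu{2\beta},\frac\mu\beta\Big].$$
Since $|1-\zeta|^2=2-\zeta-\zeta^{-1}$, this choice gives
$$\mu\zeta^2+\beta'(\zeta-1)^2-m(\zeta-1)-k^2/\beta=0.\tag{13}$$
Let $\ell=\rho\sigma R\zeta/(\zeta-1)$. Then $R\sqrt{\mu\beta}\le\sigma|\ell|\le R\sqrt{2\mu\beta}\le1/32$.

Write $x=(p,w,q,y)\in\mathbb C\times\mathbb C\times\mathbb R\times\mathbb C$, with $Ax=y$ and $b=0$. Define
$$f(x)=-\frac m2|p|^2+\sigma\langle\ell,p\rangle+k\langle p,w\rangle+\frac{kq}{2R}\big(|p|^2-R^2\big),\qquad h(x)=\tfrac12|y-\sigma p|,$$
$$X=\{x:\ |p|\le2R,\ \|(w,q)\|\le R,\ |y|\le1/4\}.$$
In case (b), also impose $y=\sigma p$ in the definition of $X$. On $X$ we have $\|\nabla^2f\|\le6k$ and $\|\nabla f\|<1$, and $(\operatorname{diam}X)^2\le20R^2+1/4<1$. So the problem is normalized. Condition A3 holds with $s=1/4$ in case (a) and with $s=2\sigma R$ in case (b).

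**The trajectory.** We claim that Algorithm 1 generates
$$p^r=R\zeta^r,\qquad w^r=\frac{kp^r}{\beta(1-\zeta)},\qquad q^r=0,\qquad y^r=\sigma p^r,\qquad\lambda^r=\ell(\zeta^r-1).$$
The start is standard, and $|w^r|\le R\sqrt{2k}<R/2$. Update (2b) and the $w$- and $q$-components of (3) follow by substitution.

For the other components, take $\xi^{r+1}=(-\sigma\chi,0,0,\chi)$ with
$$\chi=-\lambda^{r+1}-\beta\theta\sigma(p^{r+1}-p^r).$$
In case (a) this is a subgradient of $h$, because $|\chi|\le2|\ell|+k/8<1/2$. In case (b) it is a normal vector to $X$, on which $h$ vanishes. The $y$-component of (3) holds by the choice of $\chi$. The $p$-component reads
$$-mp^r+kw^r+\sigma\ell\zeta^{r+1}+\beta'(p^{r+1}-p^r)=0,$$
which is (13) multiplied by $p^r/(\zeta-1)$. This proves the claim.

**The residuals.** At every point,
$$\|\nabla_{(w,q)}f\|=k\Big\|\Big(p,\frac{|p|^2-R^2}{2R}\Big)\Big\|=k\,\frac{|p|^2+R^2}{2R}\ge\frac{kR}2 .$$
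Neither $h$ nor $A$ involves $(w,q)$, and $\|(w,q)\|<R/2$ on $\mathcal H$. Hence $K(x,\lambda)\ge kR/2$ for all $x\in\mathcal H$ and all $\lambda$.

If the $(w,q)$-component of $\hat x$ has norm less than $R$, then (7) gives $S(x)\ge kR/2$ in the same way. Otherwise $S(x)\ge2R$. This proves (b) and the second bound in (a).

For the first bound in (a), take any element of $\nabla f(x^r)+A^T\lambda^r+\partial(h+\iota_X)(x^r)$. Its $p$-component plus $\sigma$ times its $y$-component equals $\sigma\ell\zeta^r-mp^r+kw^r$. Its norm is therefore at least
$$\frac{R\sqrt{k\beta}-\frac52kR}{\sqrt{1+k}}\ge\frac{R\sqrt\beta}{12}>\frac1{100\sqrt\rho}.\qquad\square$$

**Remark 2** Part (b) separates the perturbed and unperturbed algorithms. Under the parameter conditions of [5, Theorem 1], every accumulation point $(x^*,\lambda^*)$ of PProx-PDA satisfies the stationarity inclusion exactly, and $Ax^*-b=\gamma\lambda^*$. Testing the inclusion at a feasible point gives $\gamma\|\lambda^*\|^2\le2$. Thus $K(x^*,\lambda^*)\le\sqrt{2\gamma}<\sqrt{2/\rho}$ on every feasible normalized problem, whatever the value of $s$.

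### 2.2 Convergence rate analysis

Take $1\le\rho\le\beta$ and $M=I-(\rho/\beta)A^TA$. Then (2a) costs one gradient and one proximal evaluation. We call this the *linearized method*.

**Corollary 1** *Consider normalized problems of arbitrary dimension satisfying A1–A3 with $s=1/4$, and standard starts. With the best constant parameters $1\le\rho\le\beta$, the worst-case number of iterations of the linearized method is*

- *$\Theta(\epsilon^{-4})$ to produce an iterate with $K(x^r,\lambda^r)\le\epsilon$;*
- *$\Theta(\epsilon^{-3})$ to produce an iterate with $S(x^r)\le\epsilon$.*

*Proof* For the upper bounds, apply Theorem 1 with $\rho=\beta=C\epsilon^{-2}$ and with $\rho=\beta=C\epsilon^{-1}$, respectively.

Conversely, by Theorem 2(a), the worst-case count is infinite unless $\beta\ge\rho\gtrsim\epsilon^{-2}$ in the first case, and unless $\beta\ge\sqrt{\rho\beta}\gtrsim\epsilon^{-1}$ in the second. It remains to show that both measures require $\Omega(\beta\epsilon^{-2})$ iterations.

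We use the function $\Phi:\mathbb R^n\to\mathbb R$ of [3], which has the following properties [1, Lemma 2]:

- $\nabla\Phi$ is $152$-Lipschitz and $\|\nabla\Phi\|_\infty\le23$.
- If $|p_l|\le1/2$ for all $l\ge j$, then $\partial_l\Phi(p)=0$ for all $l>j$.
- If $|p_n|\le1$, then some $j$ satisfies $|p_j|\le1$ and $|\partial_j\Phi(p)|>1$.

Let $a=1/(8\sqrt n)$, $f(p,y)=a^2\Phi(p/a)/152$, $h=0$ and $X=[-2a,2a]^n\times[-1/4,1/4]$, with the constraint $y=0$. This problem is in the class.

From the origin, $y$ and $\lambda$ stay zero, and $p$ takes projected gradient steps with stepsize $1/\beta$. Each coordinate of $p/a$ moves by less than $1/(6\beta)$ per iteration. By the second property, $p_n=0$ for the first $3\beta(n-1)$ iterations.

During these iterations the third property gives $K>a/152$. It also gives $S>a/152$ by (7), unless $|\hat p_n|>a$, in which case $S>4a$. Choose $n\asymp\epsilon^{-2}$ with $a/152\ge\epsilon$. □

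## 3 An algorithm with increasing penalty

By Theorem 2, constant parameters cannot give exact stationarity on the whole class. We therefore let the parameters grow.

**Assumption B** We have $\beta_r=\rho_r\to\infty$, and the increments $\rho_{r+1}-\rho_r$ are nonnegative and bounded.

This implies $\sum_r1/\rho_r=\infty$. In this section, problems need not be normalized.

**Theorem 3** *Suppose Assumption B holds.*

*(a) Let $\sum_r\rho_r^{-3}<\infty$. Under Assumption A, from any $x^0\in X$ and $\lambda^0\in\operatorname{range}(A)$, the multipliers are bounded and $K(x^r,\lambda^r)\to0$. In particular, every accumulation point is a KKT pair.*

*(b) Let $\sum_r\rho_r^{-3}=\infty$. Then there are an index $r_0$ and a problem satisfying Assumption A with $M=I-A^TA$, for which the following holds. Run with the penalties $\rho_{r_0+1},\rho_{r_0+2},\dots$ from a suitable feasible point and zero multiplier, Algorithm 1 has bounded multipliers and an accumulation point that is not stationary for any multiplier. The dimension of the problem does not depend on the schedule.*

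For $\rho_r=r^a$ with $0<a\le1$, the condition in (a) is exactly $a>1/3$.

*Proof of (a)* Normalize the problem, and discard finitely many iterations so that Lemmas 1–4 apply. By Lemma 3, $\lambda^r$ and $N_r$ are bounded. Hence $\alpha_r\varepsilon_r=O(\rho_r^{-3})$ is summable. By (8), $V_r(z^r)$ converges and $\sum_r\alpha_r\delta_r^2<\infty$.

Since $N_r$ is bounded, $|\delta_{r+1}-\delta_r|=O(\alpha_r)$. Therefore
$$|\delta_{r+1}^3-\delta_r^3|=O\big(\alpha_r(\delta_r^2+\delta_{r+1}^2)\big),$$
which is summable because $\alpha_r\asymp\alpha_{r+1}$. So $\delta_r$ converges, and its limit is zero because $\sum_r\alpha_r=\infty$. It follows that $V_r(z^r)$, $F(x^r)$ and $G_r$ have a common limit $F_\infty$.

Put $Q_r=P_r-F_\infty=N_r/(4C_1)+o(1)$. For any $\epsilon>0$ and all large $r$, (5) gives
$$\Big(1+\frac{2C_1}{\beta_{r+1}}\Big)(Q_{r+1}-\epsilon)\le Q_r-\epsilon .$$
Since $\sum_r1/\beta_r=\infty$, we get $\limsup Q_r\le\epsilon$. Hence $N_r\to0$, and (3) gives $K(x^r,\lambda^r)\to0$. The last assertion follows because $\partial(h+\iota_X)$ has closed graph. □

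Part (b) is proved in Appendix A.

## 4 Conclusion

Under Robinson's condition, the proximal primal–dual algorithm reaches stationary solutions without a dual perturbation. We found its exact worst-case accuracy for constant parameters, and the exact summability condition for increasing parameters with bounded increments. What the perturbation adds is a guarantee that does not depend on the Robinson constant.

Our lower bounds concern Algorithm 1 with the full dual step (2b), on instances chosen according to the parameters. We have not shown that the bad trajectories are attracting. It also remains open whether cube summability can be relaxed for semialgebraic problems.

## Appendix A: Proof of Theorem 3(b)

A rotating multiplier can exert a force of order $1/\rho_r$ on the primal variable. When $\sum_r\rho_r^{-3}=\infty$, this force is enough to carry one block of variables infinitely often around a Whitney curve. Each circuit tilts the objective and makes another variable fall through a nonstationary region.

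We use two classical results.

- **Assouad's theorem [2].** If $(E,d)$ is a doubling metric space and $0<\alpha<1$, then $(E,d^\alpha)$ has a bi-Lipschitz embedding in a Euclidean space.
- **Whitney's extension theorem [10, Chap. VI, Theorem 4].** Let $E\subset\mathbb R^n$ be compact, and let $\phi:E\to\mathbb R$ satisfy $|\phi(z)-\phi(z')|\le C\|z-z'\|^2$. Then $\phi$ extends to a function on $\mathbb R^n$ whose gradient is Lipschitz and vanishes on $E$.

The first gives curves $\Gamma_2,\Gamma_3:\mathbb R\to\mathbb R^n$, for an absolute $n$, such that
$$\|\Gamma_2(a)-\Gamma_2(a')\|^2\asymp|\exp(\mathrm ia)-\exp(\mathrm ia')|,\qquad\|\Gamma_3(a)-\Gamma_3(a')\|^3\asymp|a-a'|.$$
The second then gives a function $W$ with Lipschitz gradient such that
$$W(\Gamma_2(a))=3\sin a,\qquad\nabla W(\Gamma_2(a))=0 .$$
Notation introduced below is local to this appendix. Constants may depend on the schedule, but never on the number $L$ introduced in Step 3.

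**Step 1: scales.** After discarding finitely many terms, assume $\eta_r:=1/\rho_r\le1$. Set
$$t_r=\sum_{j\le r}\eta_j,\qquad\Lambda_r=\Big(1+\sum_{j\le r}\eta_j^3\Big)^{-1/2},\qquad U_r=\eta_r\Lambda_r .$$
Since $\sum_r\eta_r^3=\infty$, the Abel–Dini theorem gives $\sum_r\eta_r^3\Lambda_r^2=\infty$ and $\sum_r\eta_r^3\Lambda_r^3<\infty$. Hence
$$\sum_r\eta_rU_r^2=\infty,\qquad\sum_r\eta_rU_r^3<\infty.\tag{14}$$
The sequences $\eta_r,\Lambda_r,U_r$ are nonincreasing. By Assumption B, the ratio of consecutive terms in each is $1+O(\eta_r)$. So the ratio of the $j$th and $l$th terms is $1+O(|t_j-t_l|)$ whenever $|t_j-t_l|$ is bounded.

Fix a smooth probability density $\varphi$ with compact support in $(0,1)$, and write $g^\flat(t)=\int\varphi(a)g(t+a)\,da$. At each $t$, the norms of $g^\flat-g$, $(g^\flat)'$ and $(g^\flat)''$ are at most a constant times the oscillation of $g$ on $[t,t+1]$.

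Apply this smoothing to the step function equal to $U_r$ on $(t_{r-1},t_r]$. We obtain a nonincreasing function $u$ with $u\asymp U_r$ on that interval and $|u'|+|u''|\lesssim u$.

**Step 2: a bounded path that stays away from its past.** For $m=2,3$, let $\psi_m(t)=\int_0^tu^m$ and $g_m=(\Gamma_m\circ\psi_m)^\flat$. By (14), $\psi_2\to\infty$ and $\psi_3$ is bounded. Both $g_m$ are bounded, and
$$\|g_m-\Gamma_m\circ\psi_m\|+\|g_m'\|+\|g_m''\|\lesssim u.\tag{15}$$
Let $c(t)=\big(g_3(t),\,u(t)\exp(\mathrm it/T_0)\big)$. For a large fixed $T_0$, we claim that
$$\|c(t')-c(t)\|\gtrsim u(t)\min\{1,t'-t\}\qquad(t'\ge t).\tag{16}$$
There are three cases.

- If $t'-t\le T_0$, the second components differ by at least $u(t)\sin((t'-t)/T_0)$.
- If $u(t')\le u(t)/2$, the second components differ by at least $u(t)/2$.
- Otherwise $\psi_3(t')-\psi_3(t)\ge T_0u(t)^3/8$. By (15), the first components then differ by at least $(T_0^{1/3}/C-C)u(t)$, with $C$ independent of $T_0$.

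This proves (16). For a constant $H$ to be fixed next, put
$$z^r=g_2(t_r),\qquad p^r=(z^r,Hc(t_r)),\qquad v^r=(p^r-p^{r-1})/\eta_r .$$
By (15),
$$\|\nabla W(z^r)\|\lesssim U_r,\qquad W(z^r)=3\sin\psi_2(t_r)+o(1).\tag{17}$$
Starting from $q^0=0$, let $q^r$ be the projection of $q^{r-1}+\eta_r(q^{r-1}-W(z^{r-1}))$ onto $[-1,1]$. Then $|q^r-q^{r-1}|\lesssim\eta_r$.

**Step 3: the multipliers.** Given $L>0$, consider only indices $r>r_0$, where $r_0$ is so large that $L\eta_r\le1$. Define
$$d^r=(1+L\eta_r)v^r+q^{r-1}\big(\nabla W(z^{r-1}),0\big).$$
By (15)–(17), $\langle d^r,v^r\rangle\ge(H^2/C-C)U_r^2$, with $C$ independent of $H$. Fix $H$ so that this is at least $U_r^2$, and put $\ell_r=\langle d^r,v^r\rangle^{1/2}$. The derivative bounds above give
$$\|v^r\|+\|d^r\|\lesssim U_r\asymp\ell_r,\qquad\|v^{r+1}-v^r\|+\|d^{r+1}-d^r\|+|\ell_{r+1}-\ell_r|\lesssim U_r\eta_r.\tag{18}$$
Here we used $L|\eta_{r+1}-\eta_r|\lesssim L\eta_r^2\le\eta_r$.

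Increase $r_0$ so that $\ell_r\le\Lambda_r$ for $r>r_0$. Define angles by $\vartheta_{r_0}=0$ and $\vartheta_r-\vartheta_{r-1}=2\arcsin(\ell_r/(2\Lambda_r))$. These increments are $O(\eta_r)$. Set
$$e^r=\Lambda_r\big(\exp(\mathrm i\vartheta_r)-\exp(\mathrm i\vartheta_{r-1})\big),\qquad\lambda^r=\sum_{r_0<j\le r}e^j,\qquad y^r=\eta_re^r .$$
Since $e^r=\mathrm i\,\ell_r\exp(\mathrm i(\vartheta_r+\vartheta_{r-1})/2)$, we have
$$|e^r|=\ell_r,\qquad|e^{r+1}-e^r|\lesssim U_r\eta_r,\qquad|\lambda^j-\lambda^l|\le2\Lambda_{\min\{j,l\}}.\tag{19}$$
The last bound follows by summation by parts, because $\Lambda_r$ is nonincreasing. In particular, the multipliers are bounded.

**Step 4: the interpolation inequality.** We claim that there is $C_2$, independent of $L$, such that for all $j,l>r_0$,
$$\Theta_{lj}:=\langle d^l,p^j-p^l\rangle-\langle\lambda^j-\lambda^l,y^j\rangle\ge-C_2\|p^j-p^l\|^2.\tag{20}$$

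Let $\tau=t_j-t_l$, and suppose first that $|\tau|\le1$. For every $m$ between $l$ and $j$, Step 1, (18) and (19) give
$$\langle d^l,v^m\rangle=\ell_l^2+O(U_l^2|\tau|),\qquad\frac{\eta_j}{\eta_m}\langle e^m,e^j\rangle=\ell_l^2+O(U_l^2|\tau|).$$
Up to sign, $\Theta_{lj}$ is the sum over $\min\{j,l\}<m\le\max\{j,l\}$ of $\eta_m$ times the difference of these two expressions. Thus $|\Theta_{lj}|\lesssim U_l^2\tau^2$. By (16), this is $\lesssim\|p^j-p^l\|^2$.

Now suppose $|\tau|>1$, and put $m=\min\{j,l\}$. By (16), $U_m\lesssim\|p^j-p^l\|$. Moreover, $\|d^l\|\lesssim U_m$ and
$$|\lambda^j-\lambda^l|\,|y^j|\lesssim\Lambda_m\eta_mU_m=U_m^2 .$$
This proves (20). Fix $L=2C_2$ and a corresponding $r_0$.

**Step 5: the problem.** The variable is $x=(q,p,y)$, where $z$ denotes the first block of $p$. The constraint is $Ax=y=0$. Define
$$f(x)=qW(z)-\frac{q^2}2-\frac L2\|p\|^2,\qquad h(x)=\sup_{l>r_0}h_l(p,y),$$
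$$h_l(p,y)=\frac L2\|p^l\|^2+\langle Lp^l-d^l,p-p^l\rangle-\langle\lambda^l,y\rangle .$$
The affine functions $h_l$ have bounded coefficients, so $h$ is finite, convex and Lipschitz. Let $X$ be the product of $[-1,1]$ with two closed balls centered at the origin, containing all $p^r$ and all $y^r$, respectively. Then Assumption A holds.

By (20),
$$h_j(p^j,y^j)-h_l(p^j,y^j)=\frac L2\|p^j-p^l\|^2+\Theta_{lj}\ge0 .$$
Hence $(0,Lp^j-d^j,-\lambda^j)$ is a subgradient of $h$ at $x^j=(q^j,p^j,y^j)$.

We now check (3) for $r>r_0$ with this subgradient.

- The $q$-component is the projection that defines $q^r$.
- The $p$-component is $q^{r-1}(\nabla W(z^{r-1}),0)-Lp^{r-1}+(Lp^r-d^r)+v^r=0$, which is the definition of $d^r$.
- The $y$-component is $-\lambda^r+\lambda^r=0$.

Also $\lambda^r-\lambda^{r-1}=\rho_ry^r$. Thus Algorithm 1, started at the feasible point $(q^{r_0},p^{r_0},0)$ with $\lambda^{r_0}=0$, generates exactly this sequence.

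**Step 6: a nonstationary accumulation point.** The phase $\psi_2(t)$ tends to infinity and its derivative tends to zero. So the time it takes to cross any interval of fixed length tends to infinity.

Consider a late period, and read the phase modulo $2\pi$. While it lies in $[\pi/3,2\pi/3]$, (17) gives $W(z^r)\ge2$. During this stretch $q^r$ decreases by at least $\eta_r$ per step until it reaches $-1$. It stays there as long as $W(z^r)\ge-1$, and hence at least until the phase passes $\pi$. In the same way, $q^r$ reaches $1$ by the end of the stretch $[4\pi/3,5\pi/3]$.

While the phase lies in $[\pi,5\pi/3]$, we have $W(z^r)\le o(1)$. The steps of $q^r$ tend to zero. Therefore every late period contains an iterate with $q^r=1/2+o(1)$ and $W(z^r)\le o(1)$.

At an accumulation point of these iterates, $q=1/2$ is interior to $[-1,1]$ and
$$\partial_qf=W(z)-q\le-1/2 .$$
Neither $h$ nor $A$ involves $q$, so this point is not stationary for any multiplier. □
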